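\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\le_{\mathrm{st}}}

\title{Identification of multivariate nonignorable nonresponse with a categorical instrument: exact conditions for normal respondents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $d$ outcomes that are missing together, with a probability given by a known link function of an unknown, unrestricted linear index of the outcomes. A categorical instrument is available. For one outcome, a monotone likelihood ratio identifies the model under every link. For several outcomes we show that neither this property nor the usual rank condition is enough, and we find what replaces them. Suppose that the respondents' outcomes are normal with a covariance matrix common to all categories. Then the model is identifiable under every link if and only if any two linear scores that rank the category means in the same order are nonnegatively correlated within categories. With the minimal number $d+1$ of categories, this says that the means form a simplex with no obtuse dihedral angle in the Mahalanobis metric. In that case the condition is also necessary for the probit link alone, and for each robit link alone. For $d\ge2$, among links whose log odds grow at most quadratically, only the logistic link is always identified by the rank condition. Sufficiency follows from a distribution-free condition, which reduces to the monotone likelihood ratio property when $d=1$ and covers a class of normal mixtures. All the conditions involve the respondents' distribution only.
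\end{abstract}

\section{Introduction}

Surveys and clinical studies often lose several variables at once. A person who refuses an interview withholds income, wealth and debt together, and the refusal may depend on any of them. Such data are missing not at random, and the first question about a model for them is whether the observed data determine it. This can fail even for one normal outcome with a logistic response mechanism \citep{miao2016}.

The standard remedy is an instrument, or shadow variable: a covariate that predicts the outcome and has no direct effect on response. Under a completeness condition, an instrument identifies the response mechanism nonparametrically \citep{dh2010,miao2024}. However, an instrument with finitely many values cannot be complete for a continuous outcome, so the mechanism has to be modeled. For a scalar outcome, \citet{wang2014} showed that a monotone likelihood ratio identifies a linear index model with a general link. \citet{beppu2024} placed this condition on the respondents' outcome model of \citet{riddles2016}, where it can be examined with data, and two categories then suffice. They noted that identification for general links and respondents' distributions is open, and that their condition does not handle mixtures. Other results for respondents' models use the logistic link, for which the relevant integral has a closed form \citep{morikawa2021,beppu2022}.

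The monotone likelihood ratio argument counts sign changes along a line. It does not apply to a vector of $d$ outcomes, because two competing mechanisms may depend on different linear combinations. One can still count equations and ask for $d+1$ categories to determine $d+1$ coefficients \citep{chang2008,shao2016}, but a count does not show that the solution is unique. General criteria for uniqueness require control of a Jacobian over the whole parameter space \citep{komunjer2012}. Recent work on scalar logistic models assumes either completeness or a unique root \citep{lee2026,bucker2026}. \citet{li2023} identify a multivariate self-censoring model, again under completeness. We know of no earlier condition on the respondents' distribution that gives global identification for a vector outcome with a general link and a categorical instrument.

In this paper, we give such a condition and show that it is exact when the respondents are normal with a common covariance matrix and the index coefficients are unrestricted. In that setting the results are as follows.
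\begin{itemize}
\item The model is identifiable under every link if and only if the respondents show no Simpson reversal: no two linear scores rank the categories alike while being negatively correlated within them (Theorem~\ref{thm:normal}).
\item With $d+1$ categories, the category means must form a nonobtuse simplex. The same condition is necessary and sufficient for the probit model, and for each robit model including the Cauchy model (Theorem~\ref{thm:simplex}). Thus the obstruction is present for standard links.
\item For $d\ge 2$ and under a growth condition on the link, the rank condition always suffices only if the link is logistic (Theorem~\ref{thm:logit}). For any other link it can fail with arbitrarily many categories.
\end{itemize}
For instance, take two outcomes with unit variances and three categories with means $(0,0)$, $(1,0)$ and $(0,1)$. The rank condition holds, and every linear score has a monotone likelihood ratio. Yet the probit model is identifiable if and only if the correlation of the outcomes is at most zero.

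The sufficiency statements come from a distribution-free result, Theorem~\ref{thm:general}, whose case $d=1$ is the theorem of \citet{beppu2024}. Its proof uses the classical single-crossing inequality \citep{karlin1968}, as theirs does. The additional step is a comparison between different linear scores.

Section~\ref{sec:setup} sets up the model, and Section~\ref{sec:id} states the identification results. Section~\ref{sec:ex} works out the condition for several designs, and Section~\ref{sec:con} discusses limitations. The proofs are in the Appendix.

\section{Basic setup}\label{sec:setup}

\subsection{Observed likelihood}

Let $y\in\R^d$ be the outcome, and let $\delta$ equal $1$ if $y$ is observed and $0$ if it is missing. The covariate $x=(u,z)$ is always observed, and the instrument $z$ takes values in $\{1,\dots,q\}$. The vector $y$ may be a known transformation of the raw measurements. A \emph{link} is a continuous, strictly increasing distribution function $\Psi:\R\to(0,1)$. We assume the following response mechanism throughout.
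\begin{itemize}
\item[(C1)] $P(\delta=0\mid u,z,y)=\Psi\{h(u)+g(u)^\top y\}$, where $\Psi$ is a known link and $h$ and $g$ are unknown functions.
\end{itemize}
Modeling $\delta=1$ instead amounts to reflecting the link and changing signs. The probit link is the standard normal distribution function $\Phi$, whose density we denote by $\phi$. A robit link is the distribution function of a $t$ distribution with $\nu>0$ degrees of freedom.

We fix $u$, omit it from the notation, and write $\alpha=h(u)$ and $\beta=g(u)$. Every category is assumed to have positive probability. Let $f_z(y)=p(y\mid z,\delta=1)$ be the respondents' density or mass function, with expectation $E_z$, and let
\[
o_z=\frac{P(\delta=0\mid z)}{P(\delta=1\mid z)}
\]
be the odds of nonresponse. Given $z$, a respondent contributes $f_z(y)/(1+o_z)$ to the observed likelihood, and a nonrespondent contributes $o_z/(1+o_z)$. Hence the observed data determine $(f_z,o_z)_{z\le q}$ and carry no further information about $(\alpha,\beta)$.

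\subsection{Identifying equations}

The odds function $G=\Psi/(1-\Psi)$ increases continuously and strictly from $0$ to $\infty$. By Bayes' formula,
\begin{equation}\label{eq:joint}
p(y,\delta=1\mid z)=\frac{f_z(y)}{1+o_z},\qquad
p(y,\delta=0\mid z)=\frac{f_z(y)\,G(\alpha+\beta^\top y)}{1+o_z}.
\end{equation}
Integrating the second identity gives
\begin{equation}\label{eq:id}
o_z=E_z\,G(\alpha+\beta^\top y),\qquad z=1,\dots,q.
\end{equation}
These are the population versions of the calibration equations used to estimate $(\alpha,\beta)$. We call a parameter \emph{admissible} if the expectations in \eqref{eq:id} are finite. Every admissible parameter defines a joint distribution through \eqref{eq:id} and \eqref{eq:joint}, and this distribution satisfies (C1) and has the respondents' densities $f_z$.

\section{Identifiability}\label{sec:id}

\subsection{Definition of identification}

Given $f_1,\dots,f_q$, the model is \emph{identifiable under $\Psi$} if the map $(\alpha,\beta)\mapsto(o_1,\dots,o_q)$ in \eqref{eq:id} is injective on the admissible parameters. If this holds for almost every $u$, then $h$, $g$ and the joint distribution of $(x,y,\delta)$ are identified. Sufficient conditions therefore apply to any parametric or nonparametric specification of $h$ and $g$. Our necessary conditions concern the case in which $(\alpha,\beta)$ is unrestricted.

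The main outcome model is the following.
\begin{itemize}
\item[(C2)] $f_z$ is the density of $N(\mu_z,\Sigma)$, where $\Sigma$ is positive definite.
\end{itemize}
The means and the covariance matrix may depend on $u$ in any way. Let $\mathcal D=\{\mu_z-\mu_{z'}:z,z'\le q\}$. The \emph{rank condition} is that $\mathcal D$ spans $\R^d$, which requires $q\ge d+1$. If a vector $v\neq0$ is orthogonal to $\mathcal D$, then the two indices $\pm v^\top(y-\mu_1)$ have the same distribution in every category, and the data cannot tell them apart. The rank condition excludes this reflection, but it does not exclude other ambiguities.

\begin{example}[Failure of the rank condition to identify]\label{ex:fail}
Let $d=2$, $q=3$, $\Sigma=I$ and $G(t)=e^t+e^{2t}$. Put $s^2=\log2$ and $s'^2=\log 6$, and let $\mu_z=(s^{-1}\log w_z,\ s'^{-1}\log w'_z)^\top$, where
\[
(w_z,w'_z)=(2/11,\,3/22),\quad(1/2,\,1/3),\quad(5/2,\,3/2).
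\]
These three means are not collinear. The index $sy_1-s^2/2$ gives $o_z=w_z+2w_z^2$, and the index $s'y_2-s'^2/2$ gives $o_z=w'_z+6w_z'^2$. In both cases $(o_1,o_2,o_3)=(30/121,1,15)$. So the data cannot reveal which of the two outcomes drives nonresponse.
\end{example}

\subsection{A sufficient condition for general outcome models}

We first dispense with (C2). Write $[X]_z$ for the distribution of $X$ under $f_z$, and $\st$ for the usual stochastic order. A stochastic inequality is \emph{strict} if the two distributions differ.
\begin{itemize}
\item[(C3)] There is a norm on $\R^d$ such that, for every ordered pair of unit vectors $(a,b)$, there are categories $z_0,z_1$ with the following two properties.
\begin{itemize}
\item[(i)] The distributions $[b^\top y]_{z_1}$ and $[b^\top y]_{z_0}$ are different and mutually absolutely continuous, and the density of the first with respect to the second is nondecreasing.
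\item[(ii)] If $a\ne b$, then either $[a^\top y]_{z_1}\st[a^\top y]_{z_0}$, or there is a constant $c$ such that
\begin{equation}\label{eq:sep}
[a^\top y]_{z_1}\st[b^\top y-c]_{z_1},\qquad [b^\top y-c]_{z_0}\st[a^\top y]_{z_0},
\end{equation}
with at least one of these two inequalities strict.
\end{itemize}
\end{itemize}
In words, each score $b^\top y$ separates some pair of categories better than a given competitor $a^\top y$ does. The pair may depend on both scores.

\begin{theorem}\label{thm:general}
Under (C1) and (C3), the model is identifiable under every link.
\end{theorem}

When $d=1$, the only case with $a\neq b$ is $a=-b$, and the first alternative in (ii) then follows from (i). Thus (C3) reduces to the monotone likelihood ratio condition of \citet{beppu2024}.

\subsection{Exact conditions for normal respondents}

Call $a,b\in\R^d$ \emph{concordant} if $(a^\top\Delta)(b^\top\Delta)\ge0$ for all $\Delta\in\mathcal D$. This means that the two scores never put two category means in opposite orders.
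\begin{itemize}
\item[(C4)] $a^\top\Sigma b\ge0$ for all concordant $a$ and $b$.
\end{itemize}
A violation of (C4) is a reversal in the sense of \citet{simpson1951}: two scores rise together across categories and are negatively correlated within each category. Condition (C4) implies the rank condition, because $v$ and $-v$ are concordant when $v$ is orthogonal to $\mathcal D$.

\begin{theorem}\label{thm:normal}
Under (C1) and (C2), the following are equivalent:
\begin{itemize}
\item[(a)] the model is identifiable under every link;
\item[(b)] condition (C4) holds;
\item[(c)] condition (C3) holds.
\end{itemize}
If (C4) fails, the model is unidentifiable under some smooth link whose odds function differs from the logistic odds $e^t$ by a bounded function.
\end{theorem}

The implications from (b) to (c) and (a) hold more generally. It is enough that $y=\mu_z+\Sigma^{1/2}e$ among respondents, where $e$ has a spherically symmetric distribution that does not depend on $z$, and its first coordinate has a positive log-concave density.

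A simple certificate for (C4) is a representation
\begin{equation}\label{eq:lp}
\Sigma=\sum_{\Delta\in\mathcal D}w_\Delta\,\Delta\Delta^\top,\qquad w_\Delta\ge0,
\end{equation}
which can be sought by linear programming. It gives $a^\top\Sigma b=\sum w_\Delta(a^\top\Delta)(b^\top\Delta)\ge 0$ for concordant $a,b$.

Next, let $q=d+1$, the smallest possible number of categories, and assume the rank condition. The means are then the vertices of a simplex. Let $\lambda_z(y)$ be the affine function that equals $1$ at $\mu_z$ and $0$ at the other means, and put
\[
L_{zz'}=(\nabla\lambda_z)^\top\Sigma\,\nabla\lambda_{z'}.
\]
Thus $L$ is the within-category covariance matrix of the barycentric coordinates of $y$. For $z\ne z'$, the entry $L_{zz'}$ is positive exactly when the dihedral angle between the facets opposite to $\mu_z$ and $\mu_{z'}$ is obtuse in the Mahalanobis metric \citep{fiedler2011}.

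\begin{theorem}\label{thm:simplex}
Assume (C1), (C2), $q=d+1$ and the rank condition. For any fixed $\nu>0$, the following are equivalent:
\begin{itemize}
\item[(a)] the model is identifiable under every link;
\item[(b)] the model is identifiable under the probit link;
\item[(c)] the model is identifiable under the robit link with $\nu$ degrees of freedom;
\item[(d)] $L_{zz'}\le0$ for all $z\ne z'$.
\end{itemize}
If (d) fails, then for each of the links in (b) and (c) there is a nonempty open set of admissible parameters, each of which has the same observed likelihood as another admissible parameter.
\end{theorem}

The logistic link behaves differently. With $G(t)=e^t$, equation \eqref{eq:id} becomes
\begin{equation}\label{eq:logit}
\log o_z=\alpha+\beta^\top\mu_z+\beta^\top\Sigma\beta/2,
\end{equation}
so the rank condition determines $\beta$ and then $\alpha$. The next theorem shows that this experience carries over to no other link. It is similar in spirit to the result of \citet{chamberlain2010} on the logistic distribution in panel data, although the model and the proof are different.

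\begin{theorem}\label{thm:logit}
Assume (C1). Let $d\ge2$ and $q\ge d+1$, and suppose that $\log G(t)=O(t^2)$ as $t\to\infty$. The model is identifiable under $\Psi$ for all normal respondents' distributions (C2) that satisfy the rank condition if and only if $\Psi$ is logistic, up to location and scale.

For any other such link there is a counterexample with $\Sigma=I$ in which one mechanism depends only on $y_1$ and an observationally equivalent mechanism depends only on $y_2$. Its response rates can be placed in any prescribed open subinterval of $(0,1)$.
\end{theorem}

\subsection{Mixtures and nonmonotone patterns}

Identification does not rest on exact normality. Let $d\ge2$, and write $\|a\|^2=a^\top\Sigma a$. Define the margin
\[
\gamma=\min_{\substack{\|a\|=\|b\|=1\\ a^\top\Sigma b=0}}\ \max_{\Delta\in\mathcal D}\ \min(a^\top\Delta,\ b^\top\Delta).
\]
By compactness, $\gamma>0$ exactly when no two nonzero concordant vectors satisfy $a^\top\Sigma b=0$.

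\begin{proposition}\label{prop:mix}
Assume (C1). Suppose that $f_z$ is the $N(\mu_z,\Sigma)$ density multiplied by $\exp\psi_z(y)$, where each $\psi_z$ is continuously differentiable and $\sup_y\|\nabla\psi_z(y)\|\le\varepsilon$. If $2\varepsilon<\gamma$, then (C3) holds, and the model is identifiable under every link.
\end{proposition}

The bound on $\nabla\psi_z$ holds whenever $f_z$ is a mixture of the distributions $N(m,\Sigma)$ over locations $m$ within Mahalanobis distance $\varepsilon$ of $\mu_z$. Indeed, $\nabla\psi_z(y)$ is then a weighted average of the vectors $\Sigma^{-1}(m-\mu_z)$. The mixing distributions are otherwise arbitrary and may differ between categories.

Finally, suppose that $y$ consists of blocks $y_{(1)},\dots,y_{(K)}$, such as the measurements taken at $K$ visits. Each block has its own response indicator $\delta_k$, and $y_{(-k)}$ denotes the other blocks.

\begin{corollary}\label{cor:block}
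Suppose that $\delta_1,\dots,\delta_K$ are conditionally independent given $(x,y)$, and that
\[
P(\delta_k=0\mid x,y)=\Psi_k\{h_k(u,y_{(-k)})+g_k(u,y_{(-k)})^\top y_{(k)}\}
\]
for known links $\Psi_k$ and unknown functions $h_k,g_k$. If the distribution of the complete cases satisfies (C2) and (C4) for almost every $u$, then the joint distribution of $(x,y,\delta_1,\dots,\delta_K)$ is identified.
\end{corollary}

Here the missingness of each block may depend on its own values and on those of all other blocks. The proof uses the patterns in which one block is missing, as in \citet{li2023}, together with the fact that (C4) is preserved under linear maps.

\section{Examples}\label{sec:ex}

\begin{example}[Three categories and two outcomes]
Let the means be $(0,0)$, $(\kappa,0)$ and $(0,\kappa)$ with $\kappa>0$, and let the outcomes have unit variances and correlation $\rho$. The barycentric coordinates are $1-(y_1+y_2)/\kappa$, $y_1/\kappa$ and $y_2/\kappa$. The off-diagonal entries of $L$ are therefore $\rho/\kappa^2$ and, twice, $-(1+\rho)/\kappa^2$. By Theorem~\ref{thm:simplex}, the probit and robit models are identifiable if and only if $\rho\le0$. The strength $\kappa$ of the instrument plays no role.
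\end{example}

\begin{example}[One binary instrument for each outcome]
Let $z\in\{0,1\}^d$ and $\mu_z=\Gamma z$, with $\Gamma$ invertible. Write $e_i$ for the coordinate vectors. A diagonally dominant covariance matrix is a nonnegative combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. By \eqref{eq:lp}, condition (C4) thus holds if $\Gamma^{-1}\Sigma(\Gamma^{-1})^\top$ is diagonally dominant.

For $d=2$, $\Gamma=\mathrm{diag}(\kappa_1,\kappa_2)$ with $\kappa_1,\kappa_2>0$, unit variances and correlation $\rho$, this reads
\[
|\rho|\le\min(\kappa_1/\kappa_2,\ \kappa_2/\kappa_1).
\]
The inequality is also necessary for (C4), because $(1,0)$ is concordant with $(\kappa_2,\pm\kappa_1)$, and $(0,1)$ is concordant with $(\pm\kappa_2,\kappa_1)$. In particular, adding a fourth category with mean $(\kappa,\kappa)$ to the previous example restores identification for every $\rho$ and every link.
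\end{example}

\begin{example}[Equilateral and random triangles]
Suppose that three means in $\R^2$ form an equilateral triangle with Mahalanobis side length $D$. The six nonzero differences are spaced $60^\circ$ apart, so $\gamma=D\sin15^\circ$. Proposition~\ref{prop:mix} then covers all mixtures whose locations lie within $0.129D$ of the vertices.

If instead the three means are independent draws from a normal distribution with covariance proportional to $\Sigma$, the triangle is obtuse with probability $3/4$ \citep{portnoy1994}. The rank condition then holds almost surely, while the probit model is identifiable with probability $1/4$.
\end{example}

\section{Conclusion}\label{sec:con}

For a scalar normal outcome, a relevant categorical instrument identifies the model under every link. For several normal outcomes, the angles between the category means matter as well, and the exact requirement is the absence of a Simpson reversal among respondents. With $d+1$ categories, this can be read from the signs of the entries of one matrix, and it decides the probit and robit cases completely.

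The results have several limits. Necessity is proved only for normal respondents with a common covariance matrix; for other distributions, (C3) is only shown to be sufficient. Restrictions that tie $h(u)$ and $g(u)$ together across values of $u$ may restore identification when (C4) fails. When $q>d+1$, condition (C4) is necessary for identification under all links, but a particular link may need less. For a barely obtuse simplex, the ambiguous probit and robit parameters that we construct have a strong dependence on the outcome, and we do not claim that moderate parameters are ambiguous. Lastly, the link and the validity of the instrument are taken as known.

\appendix
\section{Technical proofs}

We begin with the single-crossing inequality in the form that we need.

\begin{lemma}\label{lem:cross}
Let $P_0\neq P_1$ be mutually absolutely continuous distributions on $\R$, and suppose that $R=dP_1/dP_0$ is nondecreasing. Let $K$ be integrable under both, and let $K(t)$ have the sign of $t-t^*$ for all $t$. Then $\int K\,dP_0\ge0$ and $\int K\,dP_1\le0$ cannot both hold.
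\end{lemma}

\begin{proof}
Suppose that both hold. The distributions are not point masses, so $K$ is not almost surely zero. The two inequalities then force positive mass on each side of $t^*$, and hence $0<R(t^*)<\infty$. Now
\[
0\ge\int K\,dP_1-R(t^*)\int K\,dP_0=\int K\{R-R(t^*)\}\,dP_0 ,
\]
and the last integrand is nonnegative. Therefore $R=R(t^*)$ almost surely, which contradicts $P_0\ne P_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that two admissible parameters give the same odds $o_z$. Write them as $(\alpha,sa)$ and $(\alpha',s'b)$, with unit vectors $a,b$ and $0\le s\le s'$. If $s'=0$, then $G(\alpha)=G(\alpha')$, and the parameters are equal. Assume $s'>0$, and choose $a=b$ if $s=0$. Take $z_0,z_1$ from (C3), and put $t=b^\top y$.

First suppose that $a\ne b$ and $[a^\top y]_{z_1}\st[a^\top y]_{z_0}$. The first parameter gives $o_{z_1}\le o_{z_0}$. This contradicts Lemma~\ref{lem:cross} applied to $K(t)=G(\alpha'+s't)-o_{z_0}$.

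In the remaining cases \eqref{eq:sep} holds, with $c=0$ if $a=b$. Since $G$ is strictly increasing,
\begin{equation}\label{eq:two}
\begin{aligned}
E_{z_1}G\{\alpha+s(t-c)\}&\ge o_{z_1}=E_{z_1}G(\alpha'+s't),\\
E_{z_0}G\{\alpha+s(t-c)\}&\le o_{z_0}=E_{z_0}G(\alpha'+s't).
\end{aligned}
\end{equation}
If $a\ne b$, then $s>0$ and one of these inequalities is strict.

Suppose that $s<s'$. The function $K(t)=G(\alpha'+s't)-G\{\alpha+s(t-c)\}$ has the sign of $t-t^*$ for some $t^*$. It is integrable under both distributions, because its second term is bounded for $t\le t^*$ and is smaller than its first term for $t>t^*$. Then \eqref{eq:two} contradicts Lemma~\ref{lem:cross}.

Hence $s=s'$. The first line of \eqref{eq:two} now gives $\alpha-sc\ge\alpha'$, and the second gives $\alpha-sc\le\alpha'$. Both lines are therefore equalities. It follows that $a=b$, $c=0$ and $\alpha=\alpha'$.
\end{proof}

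\begin{proof}[Proof of Theorem~\ref{thm:normal}]
A linear change of coordinates reduces the problem to $\Sigma=I$. Theorem~\ref{thm:general} shows that (c) implies (a).

\medskip
\noindent\emph{(b) implies (c).} Use the Euclidean norm. For a unit vector $b$, we have $[b^\top y]_z=N(b^\top\mu_z,1)$. Thus (i) holds whenever $\Delta=\mu_{z_1}-\mu_{z_0}$ satisfies $b^\top\Delta>0$. Such a $\Delta$ exists by the rank condition, which settles the case $a=b$.

Let $a\ne b$ be unit vectors. We claim that some $\Delta\in\mathcal D$ satisfies
\[
b^\top\Delta>0\quad\text{and}\quad(b-a)^\top\Delta>0 .
\]
Otherwise, since $\mathcal D=-\mathcal D$, the vectors $b$ and $a-b$ are concordant. Then (C4) gives $a^\top b\ge1$, which is impossible. For the claimed $\Delta$, choose $c$ strictly between $(b-a)^\top\mu_{z_0}$ and $(b-a)^\top\mu_{z_1}$. Both inequalities in \eqref{eq:sep} then hold strictly.

This argument uses only that all unit scores belong to one location family with a monotone likelihood ratio. It therefore also proves the extension to spherical errors stated after the theorem.

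\medskip
\noindent\emph{(a) implies (b).} Suppose that (C4) fails. If the rank condition fails, the reflection in Section~\ref{sec:id} shows that the logistic model is unidentifiable. Assume the rank condition, and discard categories with repeated means, since they give repeated equations. We construct a link in three steps.

\medskip
\noindent Step I. \emph{Two nearby scores.} Take concordant $a,b$ with $a^\top b<0$. Choose $w$ not orthogonal to any nonzero element of $\mathcal D$, and so short that $p=a+b+w$ satisfies $(p^\top\Delta)\{(a+b)^\top\Delta\}>0$ whenever $(a+b)^\top\Delta\neq0$. Then $p$ separates all the means and is concordant with both $a$ and $b$. Label the categories so that $p^\top\mu_z$ increases with $z$. After adding a small positive multiple of $p$ to $a$ and to $b$, we may assume that $a^\top\mu_z$ and $b^\top\mu_z$ are strictly increasing, and still $a^\top b<0$.

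Normalize $|a|=1$ and put $v=b-(a^\top b)a$. Then $v$ is orthogonal to $a$, and $v^\top\mu_z$ is strictly increasing. For $\varepsilon>0$, define the unit vectors
\[
a_\pm=(a\pm\varepsilon v)/(1+\varepsilon^2|v|^2)^{1/2}.
\]
Let $x_z=a_+^\top\mu_z$, $x'_z=a_-^\top\mu_z$ and $\tau_z=x_z-x'_z+\tau_0$, where the constant $\tau_0$ is chosen to make $\tau_1=\varepsilon$. Fix $\varepsilon$ so small that
\begin{equation}\label{eq:tau}
0<\tau_1<\dots<\tau_q<\min_{i<q}\,(x'_{i+1}-x'_i).
\end{equation}
This is possible because $\tau_q=O(\varepsilon)$, whereas the minimum tends to a positive limit. Both $x_z$ and $x'_z$ are then strictly increasing.

\medskip
\noindent Step II. \emph{The differences of tail probabilities positively span $\R^q$.} For $N>1$, consider the two different indices
\[
\ell(y)=a_+^\top y,\qquad \ell'(y)=\frac{a_-^\top y-\tau_0}{1-1/N}.
\]
Let $D_z(t)=P_z(\ell>t)-P_z(\ell'>t)$, where $P_z$ is probability under $f_z$, and let $D(t)=(D_z(t))_{z\le q}$. With $\bar\Phi=1-\Phi$,
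\[
D_z(N\tau)=\bar\Phi(N\tau-x_z)-\bar\Phi(N\tau-x_z+\tau_z-\tau).
\]
This has the sign of $\tau_z-\tau$. For fixed $\tau>0$ with $\tau\ne\tau_z$, the normal tail estimate gives
\begin{equation}\label{eq:tail}
\log|D_z(N\tau)|=-N^2\tau^2/2+N\tau\{x_z+(\tau-\tau_z)_+\}+o(N)
\end{equation}
as $N\to\infty$.

By \eqref{eq:tau},
\[
\tau_{i+1}(x'_{i+1}-x'_i)-\tau_i(x_{i+1}-x_i)=(\tau_{i+1}-\tau_i)(x'_{i+1}-x'_i-\tau_i)>0 .
\]
We can therefore choose numbers $k_1,\dots,k_q$ with
\[
\tau_i(x_{i+1}-x_i)<k_{i+1}-k_i<\tau_{i+1}(x'_{i+1}-x'_i),\qquad i<q .
\]
Put $\Lambda_z(\tau)=\tau\{x_z+(\tau-\tau_z)_+\}-k_z$. Summing the last inequalities gives
\[
\Lambda_j(\tau_j)-\Lambda_z(\tau_j)=
\begin{cases}
(k_z-k_j)-\tau_j(x_z-x_j)>0,&z>j,\\
\tau_j(x'_j-x'_z)-(k_j-k_z)>0,&z<j.
\end{cases}
\]
Fix $\eta>0$ so small that the points $\tau_j\pm\eta$ are positive, differ from all $\tau_z$, and satisfy $\Lambda_j(\tau_j\pm\eta)>\Lambda_z(\tau_j\pm\eta)$ for $z\ne j$.

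Multiply the $z$th coordinate of $D\{N(\tau_j\mp\eta)\}$ by $e^{-Nk_z}$, and divide the resulting vector by the absolute value of its $j$th coordinate. By \eqref{eq:tail}, the result tends to the coordinate vector $\pm e_j$. The $2q$ vectors $\pm e_j$ positively span $\R^q$. This property is stable under small perturbations and is unaffected by positive rescaling of vectors or coordinates. Hence, for a sufficiently large $N$, there are points $t_1,\dots,t_{2q}$ such that the vectors $D(t_i)$ positively span $\R^q$.

\medskip
\noindent Step III. \emph{The link.} Fix this $N$. Let $B_i$ be a smooth distribution function concentrated on a short interval around $t_i$. By continuity, the vectors
\[
\int D\,dB_i=\big(E_zB_i(\ell)-E_zB_i(\ell')\big)_{z\le q}
\]
still positively span $\R^q$. Choose $c_i\ge0$ such that
\[
\sum_ic_i\int D\,dB_i=\big(E_ze^{\ell'}-E_ze^{\ell}\big)_{z\le q},
\]
and set $G(t)=e^t+\sum_ic_iB_i(t)$. Then $\Psi=G/(1+G)$ is a smooth link, and $E_zG(\ell)=E_zG(\ell')<\infty$ for every $z$. The model is unidentifiable under this link.
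\end{proof}

The proofs of Theorems~\ref{thm:simplex} and~\ref{thm:logit} follow the solutions of \eqref{eq:id} as the length of $\beta$ varies. For a standard normal variable $e$, define
\[
H(\xi,s)=E\,G\{s(\xi+e)\}.
\]
Under (C2), a parameter with $\beta\ne0$ has $o_z=H(\xi_z,s)$, where $s=(\beta^\top\Sigma\beta)^{1/2}$ and $\xi_z=(\alpha+\beta^\top\mu_z)/s$. Suppose that $H$ is finite on $\R\times(0,\bar s)$. We can take $\bar s=1$ for the probit link, $\bar s=\infty$ for robit links, and some $\bar s>0$ whenever $\log G(t)=O(t^2)$. For $s<\bar s$, let $M_s(\xi)$ be the mean of the probability measure on $\tau\in\R$ proportional to
\[
\phi(\tau-\xi)\,dG(s\tau).
\]
This is a posterior mean of the kind that appears in Tweedie's formula \citep{efron2011}.

\begin{lemma}\label{lem:flow}
The function $M_s(\xi)$ is continuous on $\R\times(0,\bar s)$, and it is strictly increasing and real analytic in $\xi$. For each $o>0$, the equation $H(\xi,s)=o$ has a unique solution $\xi(s)$. This solution is continuously differentiable on $(0,\bar s)$, with
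\[
\frac{d\xi(s)}{ds}=-\frac{M_s\{\xi(s)\}}{s},\qquad \lim_{s\downarrow0}s\,\xi(s)=G^{-1}(o).
\]
\end{lemma}

\begin{proof}
By Fubini's theorem, $H(\xi,s)=\int\Phi(\xi-r/s)\,dG(r)$. On a compact subset of $\R\times(0,\bar s)$, the integrand and its first derivatives are bounded by a multiple of $\Phi(-r/s_1)$ for some $s_1<\bar s$, and this bound has a finite integral. Hence $H$ is continuously differentiable, with
\[
\partial_\xi H=\int\phi(\xi-r/s)\,dG(r)>0,\qquad \partial_sH=\frac{M_s(\xi)}{s}\,\partial_\xi H .
\]
Moreover, $M_s$ is the logarithmic derivative of the Laplace transform of $e^{-\tau^2/2}dG(s\tau)$. This measure is nondegenerate and its transform is finite everywhere, so $M_s$ is analytic and strictly increasing.

The function $H(\cdot,s)$ increases from $0$ to $\infty$. The implicit function theorem therefore gives $\xi(s)$ and its derivative. Finally, $E\,G(m+se)\to G(m)$ as $s\downarrow0$ for every $m$, by dominated convergence. Monotonicity in $m$ yields the limit of $s\,\xi(s)$.
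\end{proof}

The next lemma shows that, for the probit and robit links, $M_s$ can be arbitrarily steeper on one interval than on the adjacent interval.

\begin{lemma}\label{lem:steep}
Let $\Psi$ be the probit link or a robit link, and fix $A,B>0$. There is a sequence of points $(c,s)\in\R\times(0,\bar s)$ along which
\[
M_s(c+A)-M_s(c)\to\infty,\qquad M_s(c)-M_s(c-B)=O(1).
\]
\end{lemma}

\begin{proof}
We write $\asymp$ when a ratio is bounded above and below by positive constants. The letter $C$ denotes a positive constant that may change from line to line.

\medskip
\noindent\emph{Probit link.} Here $G'(t)=\phi(t)/\Phi(-t)^2$, and $M_s(\xi)$ is the mean of the density proportional to $w_s(\tau)e^{\xi\tau}$, where $w_s(\tau)=G'(s\tau)\phi(\tau)$. Uniformly in $s\in[1/2,1]$,
\[
w_s(\tau)\asymp(1+\tau)^2e^{-(1-s^2)\tau^2/2}\quad(\tau\ge0),\qquad w_s(\tau)\le C\phi(\tau)\quad(\tau\le0).
\]
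Take $c=-A/2$ and let $s\uparrow1$. For $\xi<0$, dominated convergence shows that $M_s(\xi)$ has a finite limit. This covers $\xi=c$ and $\xi=c-B$. For $\xi=c+A>0$, the total mass $\int w_s(\tau)e^{\xi\tau}d\tau$ tends to infinity, whereas $\int_{-\infty}^T(1+|\tau|)w_s(\tau)e^{\xi\tau}d\tau$ stays bounded for every $T$. Hence $M_s(c+A)\to\infty$.

\medskip
\noindent\emph{Robit link.} Here $G'(t)\asymp(1+t)^{\nu-1}$ for $t\ge0$, and $G'(t)\asymp(1+|t|)^{-\nu-1}$ for $t\le0$. Let $n\to\infty$, put $c=-n-A/2$, and define $s$ by $s^{2\nu}=e^{n^2/2}$. The three points of interest have the form $\xi=-n+\kappa$, with $\kappa=A/2$, $-A/2$ or $-A/2-B$. The number $M_s(\xi)$ is the normalized first moment of the measure
\[
m(d\tau)=s^{\nu+1}G'(s\tau)\,\phi(\tau-\xi)\,d\tau .
\]
We estimate $m$ on three intervals.

On $I_1=(-\infty,-1]$, its density is $\asymp|\tau|^{-\nu-1}\phi(\tau-\xi)$. Therefore
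\[
m(I_1)\ge C^{-1}n^{-\nu-1},\qquad \int_{I_1}|\tau-\xi|\,dm\le Cn^{-\nu-1},\qquad\int_{I_1}|\tau|\,dm\le C .
\]
The middle bound follows by splitting the integral at $\tau=-n/2$.

On $I_2=(-1,0]$, we use $\int_{-\infty}^0G'(s\tau)\,d\tau=G(0)/s$ to obtain
\[
m(I_2)\le s^\nu G(0)\,\phi(-1-\xi)=\exp\{-n^2/4+O(n)\}.
\]

On $I_3=(0,\infty)$, we have $s^{2\nu}\phi(\xi)\asymp e^{\kappa n}$, so the density is $\asymp e^{\kappa n}(s^{-1}+\tau)^{\nu-1}e^{\xi\tau-\tau^2/2}$. Therefore
\[
m(I_3)\ge C^{-1}n^{-\nu}e^{\kappa n},\qquad\int_{I_3}(1+\tau)\,dm\le Ce^{\kappa n}.
\]
The lower bound comes from the interval $[1/n,2/n]$. The upper bound uses $e^{\xi\tau}\le1$ and $(s^{-1}+\tau)^{\nu-1}\le\tau^{\nu-1}+(1+\tau)^{\nu-1}$.

If $\kappa<0$, these estimates give $\int|\tau-\xi|\,dm\le C\,m(I_1)$, so $M_s(\xi)=-n+O(1)$. If $\kappa>0$, they give $M_s(\xi)\ge-C/m(I_3)$, and this bound tends to $0$. Both assertions follow.
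\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
Since $\sum_z\lambda_z=1$, the rows of $L$ sum to zero. The matrix $L$ is positive semidefinite, and its kernel consists of the constant vectors. Every affine function has the form $\sum_z\xi_z\lambda_z$, where $\xi_z$ is its value at $\mu_z$. If $a$ and $b$ are the gradients of the affine functions with values $\xi$ and $\zeta$, then
\begin{equation}\label{eq:lap}
a^\top\Sigma b=\xi^\top L\zeta=\sum_{z<z'}(-L_{zz'})(\xi_z-\xi_{z'})(\zeta_z-\zeta_{z'}).
\end{equation}
Thus (d) implies (C4), and hence (a) by Theorem~\ref{thm:normal}. Clearly (a) implies (b) and (c). It remains to show that (b) and (c) both fail if $L_{ij}>0$ for some $i\ne j$.

Parameters with $\beta\ne0$ correspond bijectively to pairs $(s,\xi)$ with $s>0$ and $\xi^\top L\xi=1$, through $\alpha+\beta^\top y=s\sum_z\xi_z\lambda_z(y)$. We apply $M_s$ to vectors coordinatewise.

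\medskip
\noindent Step I. We show that a parameter $(s_0,\xi)$ with $s_0<\bar s$ is not identified if
\begin{equation}\label{eq:neg}
\xi^\top L\,M_{s_0}(\xi)<0 .
\end{equation}
Let $o_z=H(\xi_z,s_0)$. Let $\xi_z(s)$ solve $H(\xi_z(s),s)=o_z$, and put $Q(s)=\xi(s)^\top L\,\xi(s)$. Every solution of $Q(s)=1$ in $(0,\bar s)$ gives an admissible parameter with the odds $o_z$. We have $Q(s_0)=1$, and Lemma~\ref{lem:flow} gives
\[
Q'(s_0)=-2s_0^{-1}\,\xi^\top L\,M_{s_0}(\xi)>0 .
\]
Hence $Q<1$ just to the left of $s_0$.

The vector $\xi$ is not constant, so neither is $m=(G^{-1}(o_z))_{z\le q}$. By Lemma~\ref{lem:flow}, $s^2Q(s)\to m^\top Lm>0$ as $s\downarrow0$, so $Q(s)\to\infty$. The intermediate value theorem gives a second solution $s_1\in(0,s_0)$.

\medskip
\noindent Step II. We find a parameter that satisfies \eqref{eq:neg}. Choose $A,B>0$ with $AL_{ii}<BL_{ij}$, and rescale them so that $(Ae_i-Be_j)^\top L(Ae_i-Be_j)=1$. Let $\xi=c\mathbf 1+Ae_i-Be_j$, which satisfies $\xi^\top L\xi=1$ for every $c$. Then
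\[
M_s(\xi)=M_s(c)\mathbf 1+A'e_i-B'e_j,
\]
where $A'=M_s(c+A)-M_s(c)$ and $B'=M_s(c)-M_s(c-B)$. Consequently
\[
\xi^\top L\,M_s(\xi)=A'(AL_{ii}-BL_{ij})+B'(BL_{jj}-AL_{ij}).
\]
By Lemma~\ref{lem:steep}, this tends to $-\infty$ along a suitable sequence, for the probit link and for every robit link. So \eqref{eq:neg} holds at some parameter. By continuity, it holds on an open set of parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logit}]
For a logistic link, identifiability follows from \eqref{eq:logit} after rescaling the index. Let $\Psi$ be any other link satisfying the growth condition, and fix $s\in(0,\bar s)$.

We first show that $M_s$ is not affine on any interval. Otherwise, by analyticity, it is affine on $\R$. The measure $e^{-\tau^2/2}dG(s\tau)$ then has a log-quadratic Laplace transform, so it is a multiple of a nondegenerate normal distribution. Hence
\[
dG(t)=\exp(c_0+c_1t+c_2t^2)\,dt .
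\]
This measure must have finite mass near $-\infty$ and infinite mass near $+\infty$, which forces $c_2=0$ and $c_1>0$. Then $G$ is an exponential function and $\Psi$ is logistic, a contradiction.

The prescribed response rates correspond to an open interval of values of $\xi$ under the map $\xi\mapsto1/\{1+H(\xi,s)\}$. Choose $\xi_1,\dots,\xi_q$ in this interval so that $\mathbf 1$, $\xi$ and $M_s(\xi)$ are linearly independent in $\R^q$. Define $\xi'$ by $H(\xi'_z,s')=H(\xi_z,s)$. By Lemma~\ref{lem:flow},
\[
\xi'=\xi-(s'-s)M_s(\xi)/s+o(|s'-s|).
\]
Thus $\mathbf 1$, $\xi$ and $\xi'$ are linearly independent when $s'\ne s$ is close to $s$.

Since $q\ge d+1$, we can add vectors $w^{(3)},\dots,w^{(d)}\in\R^q$ to obtain $d+1$ linearly independent vectors. Set $\Sigma=I$ and $\mu_z=(\xi_z,\xi'_z,w^{(3)}_z,\dots,w^{(d)}_z)^\top$. The rank condition holds, and the indices $sy_1$ and $s'y_2$ give the same finite odds in every category.
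\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Again take $\Sigma=I$. For a unit vector $b$, integrate $f_z$ over the hyperplanes orthogonal to $b$. The density of $b^\top y$ is then $\phi(t-b^\top\mu_z)$ times a function whose logarithm is $\varepsilon$-Lipschitz. Consequently, property (i) of (C3) holds whenever
\begin{equation}\label{eq:mlr}
b^\top(\mu_{z_1}-\mu_{z_0})>2\varepsilon .
\end{equation}

Next we compare different scores within one category. Let $b,w$ be orthonormal, and put $a_\theta=b\cos\theta+w\sin\theta$, $\dot a_\theta=da_\theta/d\theta$ and $X=y-\mu_z$. Let $k$ be a smooth nondecreasing function whose derivative has compact support. Because $\dot a_\theta$ is a unit vector orthogonal to $a_\theta$, Gaussian integration by parts gives
\begin{align*}
\frac{d}{d\theta}E_z\,k(a_\theta^\top X-\varepsilon\theta)
&=E_z\big[k'(a_\theta^\top X-\varepsilon\theta)\,(\dot a_\theta^\top X-\varepsilon)\big]\\
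&=E_z\big[k'(a_\theta^\top X-\varepsilon\theta)\,\{\dot a_\theta^\top\nabla\psi_z(y)-\varepsilon\}\big]\le0 .
\end{align*}
The derivative is nonnegative if $-\varepsilon\theta$ is replaced by $+\varepsilon\theta$. Thus, for $\theta\ge0$,
\begin{equation}\label{eq:rot}
[b^\top X-\varepsilon\theta]_z\st[a_\theta^\top X]_z\st[b^\top X+\varepsilon\theta]_z .
\end{equation}

Given unit vectors $a$ and $b$, write $a=a_\theta$ with $\theta\in[0,\pi]$ and a suitable $w$. By the definition of $\gamma$, some $\Delta=\mu_{z_1}-\mu_{z_0}$ satisfies $b^\top\Delta\ge\gamma$ and $-w^\top\Delta\ge\gamma$. Property (i) follows from \eqref{eq:mlr}, and nothing more is required if $\theta=0$.

If $\theta\ge\pi/2$, then $a^\top\Delta\le-\gamma<-2\varepsilon$. Apply \eqref{eq:mlr} to $a$ with the two categories exchanged. Since the likelihood ratio order implies the stochastic order, the first alternative in (ii) holds.

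If $0<\theta<\pi/2$, then
\[
(b-a)^\top\Delta\ge\gamma(1-\cos\theta+\sin\theta)\ge\gamma\theta>2\varepsilon\theta .
\]
We can therefore choose $c$ with
\[
(b-a)^\top\mu_{z_0}+\varepsilon\theta<c<(b-a)^\top\mu_{z_1}-\varepsilon\theta .
\]
By \eqref{eq:rot}, both inequalities in \eqref{eq:sep} hold strictly. This proves (C3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
Fix $u$ and $k$. Let $\mathcal C$ be the event that all blocks are observed, and let $\mathcal C_k$ be the event that only block $k$ is missing. With $G_k=\Psi_k/(1-\Psi_k)$, conditional independence gives
\[
\frac{p(y_{(-k)},\mathcal C_k\mid z)}{p(y_{(-k)},\mathcal C\mid z)}
=E\big\{G_k(h_k+g_k^\top y_{(k)})\mid z,\,y_{(-k)},\,\mathcal C\big\}.
\]
The left side is determined by the observed data. For fixed $y_{(-k)}$, this is a system of the form \eqref{eq:id}.

Let $W$ be the matrix of regression coefficients of $y_{(k)}$ on $y_{(-k)}$ under $\Sigma$, and define $T$ by $Ty=y_{(k)}-Wy_{(-k)}$. The conditional distribution on the right side is $N(T\mu_z+Wy_{(-k)},\,T\Sigma T^\top)$. If $a$ and $b$ are concordant for these conditional means, then $T^\top a$ and $T^\top b$ are concordant for the $\mu_z$. Hence $a^\top T\Sigma T^\top b\ge0$, so (C4) holds for the conditional model.

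By Theorem~\ref{thm:normal}, $h_k$ and $g_k$ are identified almost everywhere, for every $k$. They determine the whole response mechanism. Finally, $p(y\mid x)=p(y,\mathcal C\mid x)/P(\mathcal C\mid x,y)$ determines the joint distribution.
\end{proof}

\end{document}
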